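\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}

\title[Time and Accuracy in Robust Fractionation]{A Time--Accuracy Trade-Off
for Distributionally Robust Fractionation That Is Optimal under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Robust fractionation asks for a longest interval on which a weighted sum of
worst-case probabilities, one for each species, exceeds a threshold. The
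ambiguity sets are given by a density envelope and by bounds on mean and
variance. Dienstbier, Liers, R\"osel and Rolfes approximate this problem safely,
with error $O(1/N)$, by a mixed-integer program on $N$ grid cells. We study how
far the computational cost of their approach can be reduced.

We assume their Slater condition, a bounded condition number, a fixed number of
species and envelopes with $N$ steps. For $1\le\alpha\le2$, we compute a safe
solution with constraint accuracy $N^{-\alpha}$ in time $N^\alpha$, up to
logarithmic factors. In particular, accuracy $1/N$ takes near-linear time and
needs no integer programming. For $1<\alpha\le 2$, the exponent is optimal under
the Strong Exponential Time Hypothesis (SETH): for every $\gamma>0$, some constant
number of species rules out time $O(N^{\alpha-\gamma})$. In the same sense, solving
the mixed-integer program exactly takes quadratic time, whereas near-linear time
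suffices if only the contaminants have variance bounds. Without any hypothesis,
branch-and-bound on this program can need $\Omega(N^2)$ nodes for two species, even
with general disjunctions on the binary variables.
\end{abstract}

\keywords{Distributionally Robust Optimization, Safe Approximation,
Mixed-Integer Optimization, Branch-and-Bound, Fine-Grained Complexity}

\maketitle

\section{Introduction}\label{sec:intro}

In chromatography, several species leave a column at random times, and the outflow
is collected during a time window. The window should be long, and the collected
material must be sufficiently pure. Dienstbier, Liers, R\"osel and
Rolfes~\cite{DLRR} protect this decision against uncertain residence time
distributions by distributionally robust optimization (DRO). Their fractionation
model has the form
\begin{subequations}\label{prob:dro}
\begin{align}
\max_{x^-\le x^+}\quad & x^+-x^-\\
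\text{s.t.}\quad & \sum_{s\in S}\ \min_{\P\in\mathcal P^s}
   a^s\,\P([x^-,x^+])\ \ge\ b .
\end{align}
\end{subequations}
We call a species $s\in S$ a \emph{product} if $a^s>0$ and a \emph{contaminant} if
$a^s<0$. A purity requirement corresponds to $b=0$. The ambiguity set
$\mathcal P^s$ bounds the density and the first two moments of $\P$.

In \cite{DLRR}, Problem~\eqref{prob:dro} is replaced by a mixed-integer linear
program (MIP) on a grid with $N$ cells. The replacement is safe, and for fixed data
it underestimates the constraint by $O(1/N)$. Tight certificates call for fine
grids: the largest model reported there has $413\,205$ binary variables and reaches
the time limit. The authors point out that the solver in effect branches over pairs
of cells \cite[Remark~4.4]{DLRR}. There are about $N^2$ such pairs, while the input
has size about $N$. We ask whether quadratic effort is necessary, for this MIP and
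for any other method.

\bigskip

We first place the question in the literature. A survey of DRO is given in
\cite{KSW}, and convergent discretizations of moment ambiguity sets are developed
in \cite{XLS}. The approach of \cite{DLRR} is extended to multivariate simple
functions in \cite{DLR}. For a fixed window, the inner problems of
\eqref{prob:dro} are Markov moment problems. Their optimal densities are described
by the sign pattern of a dual polynomial \cite{KN}, and we use this classical fact
throughout.

If all distributions are known, then \eqref{prob:dro} on a grid asks for a longest
segment of a sequence with sufficiently large sum. For purity constraints, this
takes linear time \cite{FMMT}. Nonlinear scores of intervals and boxes arise in
scan statistics. Agarwal, Phillips and Venkatasubramanian \cite{APV} maximize one
convex bivariate score to accuracy $\eps$ by replacing it with about $1/\eps$
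linear functions, a number that goes back to Dudley \cite{Dud}, and solving one
linear problem for each. This multiplies the input size by $1/\eps$, and for a sum
of scores the numbers of linear functions multiply as well. We use weighted
rectangles instead, so that these costs add up. Our construction combines the
hierarchical expansion known from sparse grids \cite{BG} with a standard sweep over
rectangles, cf.~\cite{IA}.

Lower bounds within polynomial time usually rest on a hypothesis. The 3SUM and
all-pairs shortest paths hypotheses were recently refuted \cite{AVW}, and we use
neither. We reduce from the Orthogonal Vectors problem, whose hardness follows from
SETH \cite{IPZ,Wil}. Our unconditional bound uses a midpoint argument of the kind
known for branch-and-bound trees \cite{DDM} and for mixed-integer representability
\cite{LVZ}. We know of no earlier running time lower bound for \eqref{prob:dro},
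and of no earlier algorithm whose guarantee improves on enumerating all pairs.

The lower bounds come from the following mechanism. We design an envelope for which
the optimal dual polynomials stay on a line. The adversary then evaluates a
prescribed convex function of the sum, or of the difference, of two numbers
selected by $x^-$ and $x^+$. Adding one species of each kind cancels the curvature
and leaves a lookup in an arbitrary table, with an amplitude of order $N^{-2}$.

Section~\ref{sec:setting} fixes the models and a duality statement.
Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:upper} the
matching algorithms.

\bigskip
{\bf Contributions.} The following statements concern step function envelopes and
data with $O(\log N)$ bits, under the Slater condition of \cite{DLRR}. We write
$m=|S|$. The condition number $\Gamma$ is defined in \eqref{eq:gamma}, and $\Ot$
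hides logarithmic factors.
\begin{itemize}
\item Assume SETH, and let $1<\alpha\le2$ and $\gamma>0$. For some constant $m$, no
algorithm reaches constraint accuracy $N^{-\alpha}$ in time $O(N^{\alpha-\gamma})$,
even if $\Gamma$ is bounded. This holds for \eqref{prob:dro} and for the MIP. Exact
solution in time $O(N^{2-\gamma})$ is impossible even if the envelopes are
uniformly bounded as well (Theorem~\ref{thm:lower}).
\item Accuracy $\eps$ can be reached in time $\Ot(m(N+\Gamma/\eps))$. For fixed
$m$, the MIP can be solved exactly in time $\Ot(N^2)$. Hence both lower bounds have
the right exponent (Theorem~\ref{thm:upper}).
\item The hardness is caused by the variance bounds of the products. Without them,
the MIP can be solved exactly in time $\Ot(N)$ for fixed $m$
(Theorem~\ref{thm:upper}).
\item Unconditionally, branch-and-bound on the binary variables of the MIP can need
$\Omega(N^2)$ leaves for one product and one contaminant. This remains true with a
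constraint tolerance of order $1/N$ (Theorem~\ref{thm:bb}).
\end{itemize}

\section{Problem Setting and Notation}\label{sec:setting}

All species take values in an interval $T=[t_{\min},t_{\max}]$ of length $\bar T$.
A \emph{window} is an interval $x=[x^-,x^+]\subseteq T$. We put
$\|a\|=\sum_s|a^s|$. When a single species is considered, we drop the index $s$ and
write $\varsigma$ for the sign of its coefficient.

\subsection{The continuous model and the grid model}

Let $\nu$ be the measure whose density is the envelope, and let $\Lambda=\nu(T)$.
With the admissible means written as $[\mu-h,\mu+h]$, the ambiguity set of
\cite{DLRR} consists of the probability measures $\P\le\nu$ with
\begin{equation}\label{eq:moments}
|\E_\P(t)-\mu|\le h,\qquad \E_\P\big((t-\mu)^2\big)\le v,
\end{equation}
where $v=\sigma_+^2+h^2$. The second inequality is the linear form of the variance
bound $\sigma_+^2$ that is used there, and we call it the \emph{variance bound}.
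Throughout, we impose the Slater condition of \cite[Theorem~3.5]{DLRR}.

\begin{assumption}\label{ass}
For each species, $h>0$, and some probability measure $\P_0\le\nu$ has mean $\mu$
and variance at most $\sigma_+^2$.
\end{assumption}

The \emph{continuous model} is Problem~\eqref{prob:dro} with envelopes that are
step functions with at most $N$ steps. The members of the ambiguity set are called
\emph{admissible}, and the \emph{counted set} of a window is $J(x)=x$.

In the \emph{grid model}, $T$ is divided into $N$ cells $[\tau,\tau+\delta)$, and
only the $\nu$-masses of the cells matter. Here $v=\sigma_+^2+h^2+\delta^2/4$. A
probability measure $\P\le\nu$ is admissible if the mass of each cell can be
distributed to its two end points so that the resulting measure satisfies
\eqref{eq:moments}. The counted set $J(x)$ is the union of the cells with
\begin{equation}\label{eq:counted}
\begin{aligned}
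x^-+\delta\le{}&\tau\le x^+-2\delta&&\text{if }\varsigma=1,\\
x^--2\delta<{}&\tau<x^++\delta&&\text{if }\varsigma=-1.
\end{aligned}
\end{equation}
Up to end points, $J(x)\subseteq x$ for products and $J(x)\supseteq x$ for
contaminants, and the two sets differ by at most $2\delta$ at either end.

In both models we define
\[
W(J)=\min_{\P\text{ admissible}}\varsigma\,\P(J),\qquad
V(x)=\sum_{s\in S}|a^s|\,W^s(J^s(x)),
\]
and we seek a longest window with $V(x)\ge b$. Clearly,
\begin{equation}\label{eq:lip}
|W(J)-W(J')|\le\nu(J\triangle J').
\end{equation}

The grid model is the problem expressed by the MIP of \cite[Theorem~4.2]{DLRR},
with one simplification. There, the cell masses are enlarged by a smoothing of
arbitrarily small width $\eta_N$. We take $\eta_N=0$. The model is still safe,
because moving the mass of each cell to its end points, with the mean preserved,
raises the second moment by at most $\delta^2/4$. Our lower bounds also hold for
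small positive $\eta_N$, see Remark~\ref{rem:eta}.

\subsection{Accuracy and running time}\label{sec:format}

An \emph{$\eps$-solution} is a window with $V\ge b$ that is at least as long as
every window with $V\ge b+\eps\|a\|$. If no window of the latter kind exists, the
answer ``none'' is also allowed. For fixed data, \cite[Theorem~3.5]{DLRR} shows
that an optimal solution of the MIP is an $O(1/N)$-solution of \eqref{prob:dro}.

The condition number of an instance is $\Gamma$, where
\begin{equation}\label{eq:gamma}
L=\frac1h+\frac{2\bar T}{h^2},\qquad B=1+L\bar T,\qquad
\Gamma=\max_{s\in S}\Lambda^sB^s .
\end{equation}
It is invariant under rescaling of time, and it involves the total mass of an
envelope but not its height.

All input numbers are rationals with a common denominator and $O(\log N)$ bits.
Time is measured on a word RAM, and $\Ot$ hides a polynomial in $\log(mN/\eps)$.

\subsection{Duality}

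For $y\in\R^2\times\R_{\ge0}$, let $p_y(t)=y_0+y_1(t-\mu)-y_2(t-\mu)^2$. In the
continuous model, put $\hat p_y=p_y$. In the grid model, let $\hat p_y$ equal
$\max\{p_y(\tau),p_y(\tau+\delta)\}$ on the cell $[\tau,\tau+\delta)$. In both
cases, the superlevel sets of $\hat p_y$ are intervals. The dual function is
\[
D(y,J)=y_0-h|y_1|-vy_2-\int(\hat p_y-\varsigma\one_J)_+\,d\nu .
\]
For a species without variance bound, we fix $y_2=0$. In the grid model, $J$ always
denotes a union of cells. In the continuous model, the next lemma also applies if
$\nu$ has atoms.

\begin{lemma}\label{lem:dual}
We have $W(J)=\max_yD(y,J)$, and the maximum is attained in
$Y=[-B,B]\times[-1/h,1/h]\times[0,1/h^2]$. Every admissible $\P$ and every $y$
satisfy
\begin{equation}\label{eq:slack}
\varsigma\P(J)-D(y,J)\ \ge\ \int(\hat p_y-\varsigma\one_J)_+\,d(\nu-\P)
+\int(\varsigma\one_J-\hat p_y)_+\,d\P .
\end{equation}
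\end{lemma}

\begin{proof}
The vectors of objective value, mass and two moments that arise from measures
$0\le\P\le\nu$ form a compact convex subset of $\R^4$. The minimax theorem, applied
to the Lagrangian of the mass and moment constraints, gives $W(J)=\sup_yD(y,J)$.
For admissible $\P$ we have $y_0-h|y_1|-vy_2\le\int\hat p_y\,d\P$, which rearranges
to \eqref{eq:slack}.

Assumption~\ref{ass} gives $\int\hat p_y\,d\P_0\ge y_0-(v-h^2)y_2$ in both models.
Therefore
\[
D(y,J)\le\varsigma\P_0(J)-h|y_1|-h^2y_2 .
\]
The point $(\min\{0,\varsigma\},0,0)$ has the value
$\min\{0,\varsigma\}\ge\varsigma\P_0(J)-1$, so we may assume $h|y_1|+h^2y_2\le1$.
Then $|p_y'|\le L$ and $|p_y-y_0|\le B-1$ on $T$. As a function of $y_0$, $D$ thus
has slope $1$ below $-B$ and slope $1-\Lambda\le0$ above $B$. Hence the supremum
may be restricted to the compact set $Y$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

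In this section, $T=[-4,4]$. We fix integers $K\ge n\ge1$, a multiple $N\ge1600K$
of $80$, and a mass scale $0<\theta\le10^{-3}$. Then $\delta=8/N\le1/(200K)$, and
all multiples of $1/10$ in $T$ are grid points. The constructions use this grid in
both models. Let
\[
t_i=2.4-8(i+1)\delta,\qquad x_{ij}=[-t_i,t_j]\qquad(0\le i,j\le n).
\]
Each $x_{ij}$ has length at least $4.64$. We call a window \emph{long} if its
length is at least $4.6$. For $1\le i\le n$, we single out the cells
\[
M_i^+=[t_i+4\delta,t_i+5\delta],\quad C_i^+=[t_i+3\delta,t_i+4\delta],\quad
M_i^-=-M_i^+,\quad C_i^-=-C_i^+ .
\]
The $M_i^\pm$ are called \emph{marks}. The window $x_{ij}$ misses the marks
$M_1^-,\dots,M_i^-$ and $M_1^+,\dots,M_j^+$ and contains the others, and likewise
for the cells $C_i^\pm$. All envelopes will vanish within distance $2\delta$ of the
points $\pm t_i$, so we identify $x_{ij}$ with its counted sets.

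\subsection{An adversary that evaluates a convex function}

Two conventions let us treat both models at once. A \emph{pin} at a nonzero integer
$t$ is an atom at $t$ in the continuous model. In the grid model, it is uniform
mass on the cell next to $t$ on the side away from the origin. Atoms are removed in
Lemma~\ref{lem:round}. For a measure $\pi$, let $\pi^\flat=\pi$ in the continuous
model. In the grid model, $\pi^\flat$ arises by moving the mass of each cell to its
end point nearer to the origin.

Fix two integer sequences $0\le k_0^\pm<\dots<k_n^\pm\le K$. For $u\in\{-1,3\}$,
put
\[
z_{ij}=\begin{cases}2K-k_i^--k_j^+&\text{if }u=-1,\\
K-k_i^-+k_j^+&\text{if }u=3.\end{cases}
\]

\begin{lemma}\label{lem:gadget}
Let $u\in\{-1,3\}$. Let either $\Phi=0$, or $\Phi(z)=z^2-f(z)/2$ for some
$f\colon\{0,\dots,2K\}\to\{0,1\}$. There is a product that satisfies
Assumption~\ref{ass}, with $\Lambda\le3$ and $h\ge0.34$, such that
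\begin{equation}\label{eq:gadget}
W(x_{ij})=c-e_i^--e_j^++\frac{\theta}{400K^2}\,\Phi(z_{ij})\in[\theta,14\theta]
\end{equation}
for all $i,j$. Here $c$ does not depend on $i,j$, and the numbers $e_i^\pm$ do not
depend on $\Phi$. For $2<|t|<2.5$, the envelope vanishes outside the marks. Each
$x_{ij}$ has an optimal dual polynomial with values in $[1/4,3/4]$ on all marks.
\end{lemma}

\begin{proof}
\emph{Step 1: the dual polynomials.} For $0\le\lambda\le1/80$, define
\[
p^0(t)=\frac{9-t^2}{8},\qquad \omega(t)=(t-1)(t-u),\qquad
p^\lambda=p^0+\lambda\omega .
\]
These polynomials are concave and have the following properties.
\begin{enumerate}[label=(P\arabic*)]
\item The derivative of $p^\lambda$ is at least $1/4-6\lambda>0$ at $-1$, and it
equals $-\lambda(1+u)\le0$ at $0$.
\item $p^\lambda=p^0=\one_{x_{ij}}$ at the points $1$ and $u$.
\item $p^\lambda\ge0$ on $[-3,3]$, since $\omega(\pm3)\ge0$.
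\item $p^\lambda<1$ for $|t|\ge1.5$, by (P1) and
$p^\lambda(\pm1.5)\le\frac{27}{32}+\frac{45}{4}\cdot\frac1{80}<1$.
\item $1/4\le p^\lambda\le3/4$ on the marks. Indeed, $2.3\le|t|\le2.4$ there, so
$0.4\le p^0\le0.47$ and $-1\le\omega\le19$.
\end{enumerate}

\emph{Step 2: storing $\Phi$.} For $1\le l\le2K$, let
$\lambda_l=(\Phi(l)-\Phi(l-1))/(400K)$. We construct measures $\pi_l$ on $[-4,-3]$
with
\begin{equation}\label{eq:table}
\int\omega\,d\pi_l^\flat=\frac\theta K,\qquad
-\int p^0\,d\pi_l^\flat=\frac\theta K\,\lambda_l ,
\end{equation}
and with the following property.
\begin{enumerate}[label=(P\arabic*),start=6]
\item For each $z\in\{0,\dots,2K\}$ there is $\lambda\in[0,1/80]$ such that, on the
support of $\pi_l^\flat$, we have $p^\lambda\ge0$ if $l\le z$ and $p^\lambda\le0$
if $l>z$.
\end{enumerate}
If $\Phi=0$, let each $\pi_l$ be a pin of mass $\theta/(K\omega(-3))$ at $-3$, and
take $\lambda=0$.

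Otherwise, $\Phi(l)-\Phi(l-1)\in[2l-3/2,\,2l-1/2]$, so that
\[
\frac1{800K}\le\lambda_l\le\frac1{100},\qquad
\lambda_{l+1}-\lambda_l\ge\frac1{400K}.
\]
On $[-4,-3]$ we have $\omega\ge8$ and $p^\lambda=(\lambda-\phi)\,\omega$, where
$\phi=-p^0/\omega$. Explicitly, $\phi(t)=\frac18-\frac1{t^2-1}$ for $u=-1$, and
$\phi(t)=\frac{t+3}{8(t-1)}$ for $u=3$. In both cases $\phi$ is decreasing, with
$\phi(-4)\ge1/40$, $\phi(-3)=0$ and $|\phi'|\le1/10$.

If $\pi$ is uniform on one cell, then the ratio
$-\int p^0\,d\pi^\flat/\int\omega\,d\pi^\flat$ is a weighted mean of $\phi$ over
the closed cell. It exceeds $1/100$ for the leftmost cell and is at most
$1/(2000K)$ for the rightmost one. Thus the ratios of two adjacent cells enclose
$\lambda_l$, and a nonnegative combination $\pi_l$ of their uniform measures
satisfies \eqref{eq:table}. On these two cells,
$|\phi-\lambda_l|\le2\delta/10\le1/(1000K)$. Hence (P6) holds with
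$\lambda=\lambda_z+1/(800K)$ for $z\ge1$, and with $\lambda=0$ for $z=0$.

\emph{Step 3: the envelope.} Let $\nu$ be the sum of the following parts:
\begin{enumerate}[label=(E\arabic*)]
\item density $1$ on $[-2,-1.5]\cup[1.5,2]$;
\item uniform mass $3/8$ on $[-3,-2.5]$ and uniform mass $5/8-14\theta$ on
$[2.5,3]$;
\item pins of mass $14\theta$ at $1$ and at $u$;
\item uniform measures $\nu_i^\pm$ on the marks $M_i^\pm$, scaled so that
\[
\int|\omega|\,d(\nu_i^\pm)^\flat=\frac\theta K\,(k_i^\pm-k_{i-1}^\pm);
\]
\item the measures $\pi_1,\dots,\pi_{2K}$.
\end{enumerate}
We have $|\omega|\ge4.29$ on the left marks and $|\omega|\ge0.84$ on the right
marks. So (E4) and (E5) together have mass at most
$\theta(1/4.29+1/0.84+2/8)<1.7\,\theta$. In particular, $\Lambda\le3$.

\emph{Step 4: the worst-case measures.} Put
\[
X_{ij}=\sum_{l\le i}\nu_l^-+\sum_{l\le j}\nu_l^++\sum_{l\le z_{ij}}\pi_l .
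\]
On the left marks, $\omega$ is positive. On the right marks, it is positive for
$u=-1$ and negative for $u=3$. By the definition of $z_{ij}$, the integral
$\int\omega\,dX_{ij}^\flat$ therefore does not depend on $i,j$.

Let $\ell_1(t)=(t-u)/(1-u)$ and $\ell_u=1-\ell_1$. Both have absolute value at most
$3.5$ on $T$, so the numbers
\[
w_1=7\theta-\int\ell_1\,dX_{ij}^\flat,\qquad
w_u=7\theta-\int\ell_u\,dX_{ij}^\flat
\]
lie in $[\theta,13\theta]$, and $w_1+w_u=14\theta-X_{ij}(T)$. Let $\P_{ij}$ be the
sum of (E2), of $X_{ij}$, and of pins of mass $w_1$ at $1$ and $w_u$ at $u$. This
is a probability measure below $\nu$. The integrals of $\ell_1$, $\ell_u$ and
$\omega$ under $\P_{ij}^\flat$ do not depend on $i,j$. These three functions span
the quadratic polynomials, so all $\P_{ij}^\flat$ have the same mean and the same
second moment.

We set $\mu=0$, and we take this mean as $h$ and this second moment as $v$. Apart
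from (E2), the measure $\P_{ij}^\flat$ has mass $14\theta\le0.014$, located in
$[-4,3]$. Hence
\[
0.34\le-\tfrac98+2.5\cdot0.611-4\cdot0.014\le h\le\tfrac{15}{16},\qquad
v\ge0.986\cdot2.5^2>6 .
\]
It follows that $\sigma_+^2\ge v-h^2-\delta^2/4>5$. Part (E1) is a probability
measure with mean $0$ and variance at most $4$, which proves Assumption~\ref{ass}.

\emph{Step 5: optimality.} Take $\lambda$ from (P6) with $z=z_{ij}$, and write
$p^\lambda=p_y$ and $J=x_{ij}$. By (P1), $y_1\le0$. Also by (P1), in the grid model
$\hat p_y$ is attained at the end point nearer to the origin on every cell charged
by $\nu$. By (P2)--(P6), $\P_{ij}$ agrees with $\nu$ where $\hat p_y>\one_J$ and
vanishes where $\hat p_y<\one_J$. Thus
\[
\int(\hat p_y-\one_J)_+\,d\nu=\int p_y\,d\P_{ij}^\flat-\P_{ij}(J)
=y_0-h|y_1|-vy_2-\P_{ij}(J).
\]
This means $D(y,J)=\P_{ij}(J)$, so both $y$ and $\P_{ij}$ are optimal.

The value $W(J)=\P_{ij}(J)$ equals $w_1+w_u$ for $u=-1$ and $w_1$ for $u=3$, so it
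lies in $[\theta,14\theta]$. By (P2), it is also the contribution of the pins at
$1$ and $u$ to the constant $\int p^0\,d\P_{ij}^\flat$. Hence it equals a constant
minus $\int p^0\,dX_{ij}^\flat$. With
$e_i^\pm=\sum_{l\le i}\int p^0\,d(\nu_l^\pm)^\flat$, Equation~\eqref{eq:gadget} now
follows by summing \eqref{eq:table} over $l\le z_{ij}$.
\end{proof}

\subsection{Cancelling curvature and separable terms}

A matrix is \emph{separable} if it has the form $G(i,j)=G_i^-+G_j^+$. We put
\[
\beta=\frac{\theta}{800K^2}.
\]

\begin{lemma}\label{lem:pair}
For every $f\colon\{0,\dots,2K\}\to\{0,1\}$, there are two products as in
Lemma~\ref{lem:gadget} whose values at $x_{ij}$ add up to
\[
G(i,j)-\beta f(k_i^-+k_j^+).
\]
Here $G$ is separable, nonincreasing in $i$ and $j$, and has entries in
$[2\theta,29\theta]$.
\end{lemma}

\begin{proof}
Take $u=-1$ with $\Phi(z)=z^2-f(2K-z)/2$, and $u=3$ with $\Phi(z)=z^2$. In
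$(2K-k_i^--k_j^+)^2+(K-k_i^-+k_j^+)^2$, the terms $k_i^-k_j^+$ cancel. So
\eqref{eq:gadget} gives the formula with a separable $G$ in the stated range.
Replacing $f$ by $0$ changes $G$ only by a constant. For $f=0$, $G$ is a sum of
worst-case probabilities of windows that shrink as $i$ or $j$ grows, and it is
therefore nonincreasing.
\end{proof}

One contaminant removes all separable terms and controls the remaining windows.

\begin{lemma}\label{lem:contaminant}
Consider $m-1$ products as in Lemma~\ref{lem:gadget}, with $a^s=1$ and possibly
different sequences $k^\pm$. Let $U(i,j)$ be the sum of their values at $x_{ij}$.
Let $G$ be separable and nonincreasing, with entries in $[0,m]$. One can add a
contaminant such that $\|a\|<4m$, $\Gamma\le4000$ and
\[
V(x_{ij})=U(i,j)-G(i,j).
\]
Every long window $x\subseteq[-2.5,2.5]$ satisfies $V(x)\le\max_{i,j}V(x_{ij})$,
and every other long window satisfies $V(x)\le-1$.
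\end{lemma}

\begin{proof}
Let $\nu^\circ$ have uniform mass $G(n,n)$ on $[-1,1]$, uniform mass
$G_{i-1}^\pm-G_i^\pm$ on each $C_i^\pm$, and uniform mass $m$ on each of the two
intervals $\pm[2.4,2.5]$. The contaminant has the coefficient $-\nu^\circ(T)$ and
the envelope $\nu^\circ/\nu^\circ(T)$. We let $\mu$ be the mean of this probability
measure and set $h=1$ and $\sigma_+^2=16$. Then Assumption~\ref{ass} holds, the
envelope is the only admissible measure, and the species contributes
$-\nu^\circ(J(x))$ to $V$. Telescoping gives $\nu^\circ(x_{ij})=G(i,j)$. Moreover,
$\|a\|\le(m-1)+3m$. All species have $h\ge1/3$ and $\Lambda\le3$, so
$\Gamma\le3(1+8\cdot147)\le4000$.

A long window contains the origin. If it is not contained in $[-2.5,2.5]$, it
covers one of the intervals $\pm[2.4,2.5]$, so $V\le(m-1)-m$. Otherwise it contains
$[-2.1,2.1]$. Let $i$ and $j$ be the numbers of left and right marks that it meets
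in a null set. The products have no mass in $x\setminus x_{ij}$, so they contribute
at most $U(i,j)$. Each $C_l^\pm$ lies between $M_l^\pm$ and the origin, so $x$
contains all $C_l^-$ with $l>i$ and all $C_l^+$ with $l>j$. Hence the contaminant
contributes at most $-G(i,j)$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $m$ be fixed, $N$ sufficiently large and $\theta\ge N^{-3}$. An instance from
Lemma~\ref{lem:contaminant} can be put into the input format of
Section~\ref{sec:format}, without atoms. This changes $V$ by $O(\theta N^{-3})$ on
long windows in $[-2.5,2.5]$ and leaves $V\le-1/2$ on the other long windows.
Assumption~\ref{ass} and the bounds on $\|a\|$ and $\Gamma$ are preserved.
\end{lemma}

\begin{proof}
In the continuous model, spread each atom over an interval of length $N^{-3}$ on
the side away from the origin. Since the envelopes are constant on $(-1,1)$, they
still have fewer than $N$ steps. Round all cell masses, pin masses and scalar
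parameters to multiples of $N^{-8}$. This leaves (E1) unchanged. For the
contaminant, round so that the masses still sum to one, and recompute $\mu$.

Afterwards, $h\ge1/3$ and Assumption~\ref{ass} still hold. By Lemma~\ref{lem:dual},
the optimal $y$ lie in a fixed bounded set before and after the change. On this
set, $\hat p_y$ and $p_y'$ are bounded. No pin crosses an end point of a long
window in $[-2.5,2.5]$. So for such a window, spreading changes $D(y,J)$ by
$O(\theta N^{-3})$, and rounding changes it by $O(N^{-7})$. The other long windows
still cover one of the intervals $\pm[2.4,2.5]$.
\end{proof}

\subsection{Branch-and-bound}

The MIP of \cite[Theorem~4.2]{DLRR} has two groups of constraints. The first links
$x$ linearly to binary variables. These include vectors $\chi^s$ indexed by the
cells, and every window has an encoding with $\chi^s=\one_{J^s(x)}$. The second
group contains the dualized adversarial problems. By linear programming duality, it
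can be satisfied for given, possibly fractional, $\chi^s$ if and only if
\begin{equation}\label{eq:relax}
\sum_{s\in S}\ \min_{\P\text{ admissible}}a^s\int\chi^s\,d\P\ \ge\ b .
\end{equation}

We let a branch-and-bound tree branch on any disjunction of linear inequalities in
the binary variables that retains all binary points. The tree \emph{proves the
bound $4.64$} if the linear relaxation at every leaf is infeasible or has a value
below $4.64$. If no long window is feasible, then every tree that solves the MIP
proves this bound.

\begin{theorem}\label{thm:bb}
Let $N=1600K$ and $0<\theta\le10^{-3}$. There is an instance of the grid model with
one product, one contaminant and $\Gamma\le4000$ such that the following holds
whenever $|b|\le10\theta/N$. No long window is feasible, but every
branch-and-bound tree that proves the bound $4.64$ has more than $(N/1600)^2$
leaves.
\end{theorem}

\begin{proof}
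Apply Lemma~\ref{lem:gadget} with $n=K$, $k_i^\pm=i$, $u=-1$ and $\Phi=0$. Then
$U(i,j)=W(x_{ij})$ is separable and nonincreasing. Apply
Lemma~\ref{lem:contaminant} with $G=U+20\theta/N$. Every long window has
$V\le-20\theta/N<b$, and the windows $x_{ij}$ have $V=-20\theta/N$.

Let $x\ne x'$ be two of the windows $x_{ij}$. Some mark $M$ lies in exactly one of
them, say in $x'$. Since $\omega\le5$ on the marks, $\nu(M)\ge\theta/(5K)$. We
apply \eqref{eq:slack} with the dual polynomials of Lemma~\ref{lem:gadget}. Every
admissible measure $\P$ of the product then satisfies
\[
\P(x)-W(x)\ge\tfrac14\big(\nu(M)-\P(M)\big),\qquad
\P(x')-W(x')\ge\tfrac14\P(M).
\]
Averaging the two inequalities gives
\[
\frac{\P(x)+\P(x')}2\ \ge\ \frac{W(x)+W(x')}2+\frac{\theta}{40K}.
\]
The last term equals $40\theta/N$, and the contribution of the contaminant is
linear in $\chi$. So at the midpoint of the encodings of $x$ and $x'$, the
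left-hand side of \eqref{eq:relax} is at least $20\theta/N>b$. This midpoint
therefore extends to a feasible point of the linear relaxation, with objective
value at least $4.64$.

Each of the $(K+1)^2$ encodings satisfies the branching inequalities of some leaf.
If two of them belonged to the same leaf, so would their midpoint, and the tree
would not prove the bound.
\end{proof}

For $\theta=1/N$, the envelopes of this instance are bounded by an absolute
constant. For $\theta=10^{-3}$, the right-hand side may be moved by $1/(100N)$
without affecting the result. The proof also allows any inequality that is valid
for the encodings of all windows. It does not cover cutting planes derived from the
second group of constraints.

\subsection{Arbitrary algorithms}

The \emph{Orthogonal Vectors problem} asks whether two lists of $n$ vectors in
$\{0,1\}^d$ contain an orthogonal pair, with one vector from each list. The
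\emph{Orthogonal Vectors Hypothesis} states that for every $\gamma>0$ there is
$c_0$ such that this problem cannot be solved in time $O(n^{2-\gamma})$ for
$d=\lceil c_0\log_2n\rceil$. It is implied by SETH \cite{IPZ,Wil}.

\begin{theorem}\label{thm:lower}
Assume the Orthogonal Vectors Hypothesis, and let $1<\alpha\le2$ and $\gamma>0$.
There is a constant $m$ such that the following holds in both models, for instances
with $m$ species, $T=[-4,4]$, $b=0$ and $\Gamma\le4000$.
\begin{enumerate}[label=(\roman*)]
\item No algorithm computes an $N^{-\alpha}$-solution in time
$O(N^{\alpha-\gamma})$.
\item Even if all envelopes are bounded by $15$, no algorithm with running time
$O(N^{2-\gamma})$ computes an $N^{-6}$-solution, or determines the optimal length
up to an additive error of $1/100$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\gamma<\alpha-1$. Take $c_0$ from the hypothesis for $\gamma/2$, and
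put $g=\lceil8c_0/\gamma\rceil$ and $m=2g+1$. Let two lists of vectors be given,
both indexed by $0,\dots,n$. Split the coordinates into $g$ blocks of at most
$d'=\lceil d/g\rceil$ coordinates each, and set
\[
K=4^{d'}(n+1)=O(n^{1+\gamma/4}).
\]

Consider one block. Read the restrictions of the $i$-th vector of the first list
and of the $j$-th vector of the second list as integers
$r_i^-,r_j^+\in[0,2^{d'})$. The sequences
\[
k_i^-=4^{d'}i+r_i^-,\qquad k_j^+=4^{d'}j+2^{d'}r_j^+
\]
are strictly increasing and bounded by $K$. The residue of $k_i^-+k_j^+$ modulo
$4^{d'}$ determines both $r_i^-$ and $r_j^+$. Hence there is a table $f$ with
$f(k_i^-+k_j^+)=0$ if the two restrictions are orthogonal, and $f(k_i^-+k_j^+)=1$
otherwise.

Apply Lemma~\ref{lem:pair} to each block, which gives $2g$ products and matrices
$G_1,\dots,G_g$. Then apply Lemma~\ref{lem:contaminant} with
$G=G_1+\dots+G_g-\beta/2$. We obtain
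\[
V(x_{ij})=\frac\beta2-\beta\cdot
\#\{\text{blocks in which the pair $(i,j)$ is not orthogonal}\}.
\]
Since $\beta\ge3200\,\theta N^{-2}$, the error in Lemma~\ref{lem:round} is below
$\beta/4$ for large $n$. The rounded instance therefore behaves as follows.
\begin{itemize}
\item If an orthogonal pair exists, some window of length at least $4.64$ has
$V\ge\beta/4$.
\item Otherwise, all windows of length at least $4.6$ are infeasible.
\end{itemize}
An $\eps$-solution with $\eps\le\beta/(16m)$ distinguishes the two cases, and so
does an approximation of the optimal length to within $1/100$. The instance is
built in time $\Ot(N)$. Indeed, every mass in (E1)--(E5) is an explicit rational
with $O(\log N)$ bits, and the remaining data are obtained from sums and prefix
sums that are needed only to $O(\log N)$ bits.

For (i), take $\theta=10^{-3}$, and let $N$ be the least multiple of $80$ with
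$N\ge1600K$ and $N^{-\alpha}\le\beta/(16m)$. Then $N=O(K^{2/\alpha})$. As
$1<\alpha-\gamma$ and $\alpha\le2$, an algorithm as in (i) would solve the
Orthogonal Vectors instance in total time
\[
O(N^{\alpha-\gamma})=O(K^{2-\gamma})=O(n^{2-\gamma/2}).
\]
This contradicts the choice of $c_0$.

For (ii), take $N=1600K$ and $\theta=N^{-3}$. Then $N^{-6}\le\beta/(16m)$ for large
$n$. Up to rounding, the pins have height at most $14$ and all other parts have
height at most $5$. Time $O(N^{2-\gamma})=O(K^{2-\gamma})$ gives the same
contradiction.
\end{proof}

\begin{remark}\label{rem:eta}
In \cite{DLRR}, smoothing of width $\eta_N$ enlarges each cell mass by at most
$2\eta_N$ times the height of the envelope. Our grid instances have height at most
$N$ and vanish near $t_{\max}$. For $\eta_N\le N^{-9}$, the total enlargement is
thus $O(N^{-7})$. Lemma~\ref{lem:dual} holds, with the same proof, for fractional
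$\chi$ in place of $\one_J$. So $V$ and the left-hand side of \eqref{eq:relax}
change by $O(N^{-7})$. Hence Theorem~\ref{thm:lower} remains true for the smoothed
MIP, and so does Theorem~\ref{thm:bb} for large $N$ and $\theta\ge N^{-3}$.
\end{remark}

\section{Matching Algorithms}\label{sec:upper}

Fix candidate end points $x_1<\dots<x_n$ in $T$. For each species, we approximate
the matrix of the values $W(J([x_i,x_j]))$, $i\le j$, by a short sum of
\emph{weighted rectangles}. These are multiples of indicator functions of products
of two intervals. Such representations of different species are added by
concatenating the lists.

\subsection{Mass coordinates}

For $0\le r\le\Lambda$, let $q(r)$ be the least $t\in T$ with
$\nu([t_{\min},t])\ge r$. In the grid model, we replace this point by the left end
point of its cell. For $0\le\xi\le\zeta\le\Lambda$, put
\begin{equation}\label{eq:mass}
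W(\xi,\zeta)=\max_{y\in Y}\Big\{y_0-h|y_1|-vy_2-\int_0^\Lambda
\big(\hat p_y(q(r))-\varsigma\one_{[\xi,\zeta]}(r)\big)_+\,dr\Big\}.
\end{equation}
For a product, we set $W(\xi,\zeta)=0$ if $\xi>\zeta$.

Let $\xi_i$ be the envelope mass that the left end point $x_i$ excludes from the
counted set. Let $\Lambda-\zeta_j$ be the mass excluded by the right end point
$x_j$. The sequences $\xi_i$ and $\zeta_j$ are nondecreasing, and
Lemma~\ref{lem:dual} gives
\[
W(J([x_i,x_j]))=W(\xi_i,\zeta_j)\qquad(i\le j).
\]

\begin{lemma}\label{lem:eval}
After preprocessing in time $\Ot(N)$, each value \eqref{eq:mass} can be computed to
within $\eps$ in time $\Ot(1)$.
\end{lemma}

\begin{proof}
Store the prefix integrals of $1$, $q$ and $q^2$ at the steps of the envelope. For
given $y$, the integrand in \eqref{eq:mass} is a polynomial of degree at most two
in $q(r)$ on each of $O(1)$ intervals. These are delimited by $\xi$, by $\zeta$, by
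the end points of $\{\hat p_y>0\}$ and $\{\hat p_y>\varsigma\}$, and, in the grid
model, by the cell at which the maximizing end point switches. Binary search finds
them, so the objective can be evaluated to any required number of bits in time
polynomial in this number and in $\log N$. It is concave in the three variables
$y$. A concave function with such an oracle can be maximized over a box to within
$\eps$ in time polynomial in the encoding length of the box and in $\log(1/\eps)$
\cite[Section~4.3]{GLS}.
\end{proof}

\subsection{Contaminants, and products without variance bound}

For these species, the two-sided adversarial problem reduces to one-sided ones.

\begin{lemma}\label{lem:three}
Let $(\xi,\zeta)=(\xi_i,\zeta_j)$ with $i\le j$. For a contaminant,
\[
W(\xi,\zeta)=\max\{\xi-\zeta,\ W(0,\zeta),\ W(\xi,\Lambda)\}.
\]
For a product without variance bound,
\[
W(\xi,\zeta)=\max\{0,\ W(0,\zeta)-\xi,\ W(\xi,\Lambda)-(\Lambda-\zeta)\}.
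\]
\end{lemma}

\begin{proof}
Let $J$ be the counted set. It can be empty only for a product, and then
$\xi\ge\zeta$. In this case the claim follows from $W(0,\zeta)\le\zeta$ and
$W(\xi,\Lambda)\le\Lambda-\xi$. Otherwise, let $J^-$ and $J^+$ be the parts of $T$
to the left and to the right of $J$. In both formulas, ``$\ge$'' follows from
$0\le\P\le\nu$. For the converse, let $y$ and $\P$ be optimal for $J$.

Consider a contaminant. If $\hat p_y\le-1$ on $J^-$, then
$W(0,\zeta)\ge D(y,J^-\cup J)=D(y,J)=W(J)$. The case of $J^+$ is symmetric. If
neither case occurs, the interval $\{\hat p_y>-1\}$ contains $J$. Then
\eqref{eq:slack} gives $\P(J)=\nu(J)$, so $W(J)=\xi-\zeta$.

For a product without variance bound, $\hat p_y$ is monotone. If $\hat p_y<1$ on
$J$, then \eqref{eq:slack} gives $W(J)=\P(J)=0$. Otherwise, $\hat p_y\ge1$ on one
of the two sides, say on $J^-$. Then $W(0,\zeta)\ge D(y,J^-\cup J)=W(J)+\xi$.
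\end{proof}

The \emph{mixed difference} of a function $F$ on a rectangle
$R=[\xi,\xi']\times[\zeta,\zeta']$ is
\[
\Box F(R)=F(\xi',\zeta')-F(\xi,\zeta')-F(\xi',\zeta)+F(\xi,\zeta).
\]
It vanishes if $F$ is separable.

\begin{lemma}\label{lem:easy}
For the species of Lemma~\ref{lem:three}, one can compute in time $\Ot(N+n)$ a sum
of $O(n)$ weighted rectangles that is within $\eps$ of $W(\xi_i,\zeta_j)$ for all
$i\le j$.
\end{lemma}

\begin{proof}
The function $\varsigma W(0,\cdot)$ is nondecreasing and
$\varsigma W(\cdot,\Lambda)$ is nonincreasing, and both are $1$-Lipschitz. Compute
their values at the $\zeta_j$ and $\xi_i$ to within $\eps$. Pass through each
sequence in order, and project each value onto the interval that these two
properties allow, given its predecessor. By induction, this interval contains a
point within $\eps$ of the true value, so all errors stay at most $\eps$.

Insert these sequences into the formula of Lemma~\ref{lem:three}, for all $i,j$.
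The resulting matrix is the maximum of three separable matrices. By the two
properties, each of their pairwise differences is monotone in $i$ and monotone in
$j$. The set on which such a difference is nonnegative is thus bounded by a
staircase. The staircase cuts $O(n)$ of the contiguous $2\times2$ blocks and can be
traced in $O(n)$ steps.

On a block cut by none of the three staircases, one separable matrix attains the
maximum in all four entries, so the mixed difference vanishes. Finally, every
matrix is the sum of a separable matrix, determined by its first row and column,
and of one quadrant for each block, weighted by the mixed difference. A separable
matrix is a sum of $2n$ weighted rectangles.
\end{proof}

\subsection{Products with a variance bound}

For the products of Section~\ref{sec:lower}, quadratically many mixed differences
can be nonzero. However, few of them are large, because the value function is
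convex up to a separable term.

\begin{lemma}\label{lem:convex}
For a product, extend $W$ to $\R^2$ by projecting both arguments onto
$[0,\Lambda]$. Let $\psi$ be a primitive of the function that equals $-1$ for
$r<0$, $L(q(r)-t_{\min})$ on $[0,\Lambda]$, and $B$ for $r>\Lambda$. Then
$W(\xi,\zeta)+\psi(\xi)+\psi(\zeta)$ is convex on $\R^2$ and $B$-Lipschitz in each
variable.
\end{lemma}

\begin{proof}
Let $g_y(r)=\min\{1,(\hat p_y(q(r)))_+\}$ on $[0,\Lambda]$, and $g_y=0$ elsewhere.
Then
\[
W(\xi,\zeta)=\max_{y\in Y}\Big\{D(y,\emptyset)+\int_\xi^\zeta g_y(r)\,dr\Big\}.
\]
For $\xi\le\zeta$, this is \eqref{eq:mass}. For $\xi>\zeta$, both terms are
nonpositive and vanish at $y=0$.

For $y\in Y$ and $r,r'\in[0,\Lambda]$, we have
$|g_y(r)-g_y(r')|\le L|q(r)-q(r')|$. Hence the functions $\psi'\pm g_y$ are
nondecreasing on $\R$, with values in $[-1,B]$. After adding
$\psi(\xi)+\psi(\zeta)$, every function in the maximum is therefore convex and
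$B$-Lipschitz in each variable. The maximum inherits both properties.
\end{proof}

\begin{lemma}\label{lem:rect}
Let $F\colon\R^2\to\R$ be convex and $A$-Lipschitz in each variable, with $A\ge1$.
Let $0<\eps<1$ and $k=\lceil\log_2(A/\eps)\rceil$. There is a sum of $O(Ak^3/\eps)$
weighted rectangles that is within $6\eps$ of $F$ on $[0,1)^2$. It can be found
with $O(Ak^3/\eps)$ arithmetic operations and evaluations of $F$ to within
$\eps/(64k^2)$.
\end{lemma}

\begin{proof}
Put $\eps'=\eps/k^2$. Let $\xi^{(l)}$ denote $\xi$ rounded down to a multiple of
$2^{-l}$. Rounding both arguments to level $k$ changes $F$ by at most $2\eps$, and
telescoping gives
\begin{multline*}
F(\xi^{(k)},\zeta^{(k)})=F(\xi^{(k)},0)+F(0,\zeta^{(k)})-F(0,0)\\
+\sum_{l,l'=1}^k\Box F\big([\xi^{(l-1)},\xi^{(l)}]\times
[\zeta^{(l'-1)},\zeta^{(l')}]\big).
\end{multline*}
The first three terms require $O(2^k)$ weighted rectangles.

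A nondegenerate rectangle $R$ in the double sum is the lower left quarter of a
dyadic rectangle. It occurs exactly if $(\xi,\zeta)$ lies in the half-open upper
right quarter $R^*$. So the double sum equals $\sum_R\Box F(R)\one_{R^*}$, and each
point lies in at most $k^2$ of the sets $R^*$. We may drop terms with
$|\Box F(R)|\le\eps'$ and compute all other weights to within $\eps'$. The total
error is then at most $6\eps$. It remains to list a small family that contains all
dyadic rectangles with sides at least $2^{-k}$ and $|\Box F(R)|>\eps'$.

For a dyadic square $Q$ with side $H$ and center $c$, define
\[
\Delta(Q)=\sum_{e\in\{\pm e_1,\pm e_2\}}F(c+2He)-4F(c)\ \ge0 ,
\]
where $e_1,e_2$ are the unit vectors. Subtract from $F$ a supporting affine
function at $c$. The difference is nonnegative, and by convexity it is at most
$\Delta(Q)$ within $\ell_1$-distance $2H$ of $c$. From any point of $Q$, a step of
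length $H$ in a coordinate direction stays within this distance. By convexity
again, the difference is $\Delta(Q)/H$-Lipschitz in each variable on $Q$. Hence
\begin{equation}\label{eq:box}
|\Box F(R)|\le2\Delta(Q)\,H'/H
\end{equation}
for every rectangle $R\subseteq Q$ with shorter side $H'$.

Along one row of dyadic squares with side $H$, the horizontal second differences in
$\Delta(Q)$ telescope to four first differences. Each has absolute value at most
$2HA$. There are $1/H$ rows, and the same holds for the columns. Thus
\begin{equation}\label{eq:sum}
\sum_{Q\text{ of side }H}\Delta(Q)\le16A .
\end{equation}

We now process dyadic squares recursively, from the unit square down to side
$2^{-k}$. At $Q$, compute a number
$\widetilde\Delta\in[\Delta(Q),\Delta(Q)+\eps'/4]$. If
$\widetilde\Delta\le\eps'/2$, then by \eqref{eq:box} no rectangle in $Q$ is needed,
and we stop. Otherwise, we list the dyadic rectangles in $Q$ with longer side $H$
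and shorter side $H'>\eps'H/(2\widetilde\Delta)$, and we continue with the four
quarters of $Q$. Every dyadic rectangle lies in a dyadic square whose side equals
its longer side, so by \eqref{eq:box} nothing is missed.

In the second case, $\Delta(Q)>\eps'/4$, and at most
$8\widetilde\Delta/\eps'\le16\Delta(Q)/\eps'$ rectangles are listed. The work at
$Q$, including the tests at its quarters, is thus $O(\Delta(Q)/\eps')$. Summing
with \eqref{eq:sum} over the $k+1$ levels gives $O(Ak/\eps')=O(Ak^3/\eps)$.
\end{proof}

\subsection{Solving the outer problem}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, let the input be as in Section~\ref{sec:format}, and
let $0<\eps<1$.
\begin{enumerate}[label=(\roman*)]
\item In both models, an $\eps$-solution can be computed in time
$\Ot(m(N+\Gamma/\eps))$.
\item In the grid model, an $\eps$-solution can be computed in time $\Ot(mN^2)$. If
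no product has a variance bound, time $\Ot(mN)$ suffices.
\item For fixed $m$, the bounds in (ii) also hold for computing an optimal solution
of the grid model.
\end{enumerate}
\end{theorem}

\begin{proof}
In the grid model, the candidates are the $N+1$ grid points. By \eqref{eq:counted},
rounding a window outward to grid points can only enlarge the counted sets of the
products, and it preserves those of the contaminants. So $V$ does not decrease. In
the continuous model, we choose $O(\Gamma/\eps)$ candidates that cut $T$ into parts
of mass at most $\eps\|a\|/6$ under $\sum_s|a^s|\nu^s$. By \eqref{eq:lip}, rounding
outward then decreases $V$ by at most $\eps\|a\|/3$.

Suppose that $\widetilde V$ is within $\eps\|a\|/3$ of $V$ on all candidate
windows. Then a longest candidate window with $\widetilde V\ge b+\eps\|a\|/3$ is an
$\eps$-solution. Indeed, it is feasible, and the outward rounding of any window
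with $V\ge b+\eps\|a\|$ passes the test. If no candidate passes, we answer
``none''. Evaluating all pairs by Lemma~\ref{lem:eval} proves the first bound in
(ii).

For (i), we represent $\widetilde V$ by weighted rectangles. Lemma~\ref{lem:easy}
covers the contaminants and the products without variance bound. For any other
product, take the function of Lemma~\ref{lem:convex} and rescale $[0,2\Lambda)^2$
to $[0,1)^2$. Apply Lemma~\ref{lem:rect} with $A=2\Gamma$ and with $\eps/18$ in
place of $\eps$, using Lemma~\ref{lem:eval} for the evaluations. Since $\xi_i$ and
$\zeta_j$ are monotone, binary search turns each rectangle into a rectangle of
indices. Another $2n$ rectangles subtract $\psi(\xi_i)+\psi(\zeta_j)$. In total, we
obtain $\Ot(m(N+\Gamma/\eps))$ weighted rectangles within the same time bound.

Now sweep over $i=1,\dots,n$, and keep the $i$-th row of $\widetilde V$ in a
segment tree with range additions and subtree maxima. Each rectangle causes two
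range additions. In each row, one descent finds the largest $j$ that passes the
test, and we keep it if $j\ge i$. Every operation visits $O(\log n)$ nodes. This
proves (i). If no product has a variance bound, Lemma~\ref{lem:easy} covers all
species, which gives the second bound in (ii).

For (iii), note that in the grid model $D(\cdot,J)$ is piecewise linear. It attains
its maximum on $Y$ at an intersection of three planes whose coefficients have
$O(\log N)$ bits. As the data have a common denominator, $W(J)$ is a rational with
$O(\log N)$ bits. For fixed $m$, there is thus a constant $c$ such that $V(x)<b$
implies $V(x)<b-N^{-c}$. Apply (ii) with the right-hand side $b-N^{-c}$ and with
$\eps=\min\{1/2,N^{-c}/\|a\|\}$. The result is feasible and at least as long as
every feasible window.
\end{proof}

\begin{remark}
Take the instance of Theorem~\ref{thm:bb} with $\theta=10^{-3}$ and $b=0$, rounded
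as in Lemma~\ref{lem:round}. Run the algorithm of (i) with the right-hand side
$-10\theta/N$ and with $\eps\|a\|=10\theta/N$. In time $\Ot(N)$, it establishes
that no long window is feasible. Branch-and-bound on the MIP needs $\Omega(N^2)$
leaves for the same conclusion.
\end{remark}

\section{Conclusion}

For a bounded condition number and a fixed number of species, robust fractionation
can be solved to accuracy $N^{-\alpha}$ in time $\Ot(N^\alpha)$, $\alpha\ge1$.
Under SETH, for $1<\alpha\le2$, no smaller exponent works for every fixed number of
species. In the grid model, the optimal exponent in this sense is
$\min\{\alpha,2\}$ for all $\alpha>1$. So the order of accuracy guaranteed in
\cite{DLRR} is available in near-linear time, while solving their MIP to optimality
takes essentially quadratic time in the worst case.

These are asymptotic worst-case statements. We have not implemented the algorithm,
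and the node counts reported in \cite{DLRR} for realistic data are small. Our
algorithms concern the length objective without side constraints, whereas the MIP
also accommodates further decisions.

Two questions remain open. The instances of Theorem~\ref{thm:lower} have several
products, so for a single product we only have the bound for branch-and-bound.
Moreover, the envelopes in Theorem~\ref{thm:lower}(i) have bounded mass but growing
height. For uniformly bounded envelopes, we have proved the quadratic bound at high
accuracy, but not the full trade-off.

\begin{thebibliography}{99}

\bibitem{APV} D.~Agarwal, J.~M. Phillips, and S.~Venkatasubramanian.
The hunting of the bump: On maximizing statistical discrepancy.
In \emph{Proc.\ SODA}, 2006. arXiv:cs/0510004.

\bibitem{AVW} J.~Alman and V.~Vassilevska Williams.
Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided
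graphs. arXiv:2610.06783, 2026.

\bibitem{BG} H.-J. Bungartz and M.~Griebel.
Sparse grids. \emph{Acta Numerica} 13 (2004), 147--269.

\bibitem{DDM} S.~S. Dey, Y.~Dubey, and M.~Molinaro.
Lower bounds on the size of general branch-and-bound trees.
\emph{Math.\ Program.} 198 (2023), 539--559.

\bibitem{DLR} J.~Dienstbier, F.~Liers, and J.~Rolfes.
A positive semidefinite safe approximation of multivariate distributionally robust
constraints determined by simple functions. arXiv:2310.05612.

\bibitem{DLRR} J.~Dienstbier, F.~Liers, F.~R\"osel, and J.~Rolfes.
Safe mixed-integer approximation for non-convex distributional robustness with
univariate indicator functions. arXiv:2301.11185, revised version.

\bibitem{Dud} R.~M. Dudley.
Metric entropy of some classes of sets with differentiable boundaries.
\emph{J.\ Approx.\ Theory} 10 (1974), 227--236.

\bibitem{FMMT} T.~Fukuda, Y.~Morimoto, S.~Morishita, and T.~Tokuyama.
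Mining optimized association rules for numeric attributes.
\emph{J.\ Comput.\ System Sci.} 58 (1999), 1--12.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{IA} H.~Imai and T.~Asano.
Finding the connected components and a maximum clique of an intersection graph of
rectangles in the plane. \emph{J.\ Algorithms} 4 (1983), 310--323.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{J.\ Comput.\ System Sci.} 63 (2001), 512--530.

\bibitem{KN} M.~G. Krein and A.~A. Nudelman.
\emph{The Markov Moment Problem and Extremal Problems}.
American Mathematical Society, 1977.

\bibitem{KSW} D.~Kuhn, S.~Shafiee, and W.~Wiesemann.
Distributionally robust optimization. \emph{Acta Numerica} 34 (2025).
arXiv:2411.02549.

\bibitem{LVZ} M.~Lubin, J.~P. Vielma, and I.~Zadik.
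Mixed-integer convex representability.
\emph{Math.\ Oper.\ Res.} 47 (2022), 720--749.

\bibitem{Wil} R.~Williams.
A new algorithm for optimal 2-constraint satisfaction and its implications.
\emph{Theoret.\ Comput.\ Sci.} 348 (2005), 357--365.

\bibitem{XLS} H.~Xu, Y.~Liu, and H.~Sun.
Distributionally robust optimization with matrix moment constraints: Lagrange
duality and cutting plane methods. \emph{Math.\ Program.} 169 (2018), 489--529.

\end{thebibliography}

\end{document}
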